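# On the smoothness of the expected return for one-dimensional systems with non-flat critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a deterministic system with Lipschitz constant $L$ and discount factor $\gamma>1/L$ is in general only Hölder continuous, with an exponent $\beta=\ln(1/\gamma)/\ln L$ that vanishes as $\gamma\to1$. Policy search, however, optimizes its average over a random initial state. We study this average for smooth rewards, Lipschitz initial densities and smooth families of interval maps with at most $N\ge1$ critical points, counted with multiplicity. We show that it is $C^s$ in the policy parameter for every $s<\beta+2^{-N}$. No hyperbolicity is assumed and no parameter is excluded. The gain of half a derivative is exact for the logistic family with $\gamma>1/2$, whereas a polynomial system in two dimensions gains nothing. The proof rests on a stability estimate for the law of the first $n$ states, which has the optimal exponent $2^{-N}$ and a constant $\exp(O(n^{4/5}))$.

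## I. Introduction

Policy search improves a feedback law by adjusting its parameters. Whether this can be done with gradients, or even by comparing nearby policies, depends on how regular the objective is.

Let $\Phi(x,a)$ be a deterministic environment, $r(x,a)$ a reward and $\pi_\theta$ a parametrized policy. Write $f_\theta(x)=\Phi(x,\pi_\theta(x))$ and $r_\theta(x)=r(x,\pi_\theta(x))$. For an initial density $\rho$, the value function and the *expected return* are
$$
v_\theta(x)=\sum_{n=0}^\infty\gamma^n r_\theta(f_\theta^n(x)),\qquad J(\theta)=\int v_\theta(x)\rho(x)\,dx .
$$

Harder and Peitz [1] give a sharp bound on the modulus of continuity of $v_\theta$. If $f_\theta$ is $L$-Lipschitz and $\gamma L>1$, its Hölder exponent is
$$
\beta=\ln(1/\gamma)/\ln L .
$$
Wang, Herbert and Gao [2] find an exponent of the same form for the dependence on $\theta$. Both degenerate for long horizons. The deterministic policy gradient theorem [3] does not help here, since it assumes differentiable transition densities.

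In [1], differentiability is restored by adding noise in every step, which changes the system. But $J$ already contains one disturbance, namely the random initial state. We ask how much of its smoothing effect survives under deterministic dynamics. For the main example of [1], whose value function at $a=1$ is nowhere differentiable when $\gamma\ge1/2$ (see [4]), the answer is half a derivative.

**Proposition 1.** *Let $f_a(x)=4ax(1-x)$ on $[0,1]$ with $a\in[\frac14,1]$. Put $r(x)=x$, $\rho=1$ and $\beta=\ln(1/\gamma)/\ln4$. For every $\gamma\in(0,1)$, the return $J$ is $C^s$ for all $s<\beta+\frac12$. In particular, it is $C^1$ if $\gamma<\frac12$. If $\gamma>\frac12$, then*
$$
\limsup_{\delta\downarrow0}\frac{|J(1)-J(1-\delta)|}{\delta^{\beta+1/2}}>0 .
$$

The smoothness claim is a special case of our main result, Theorem 2, which gives a gain of $2^{-N}$ derivatives for every smooth family of interval maps with at most $N$ critical points, counted with multiplicity. The difficulty is that the dynamics could squeeze much of the initial mass into a tiny interval and later stretch it out again, so that it behaves like a single point. We prove that in one dimension, mass that is squeezed too strongly is caught by a stable cycle.

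The closest earlier results concern long-time averages at selected parameters. In the logistic family these averages are discontinuous [5]. Baladi, Benedicks and Schnellmann [6] prove $\frac12$-Hölder bounds, up to logarithms, on suitable sets of Collet–Eckmann parameters. Baladi and Smania [7] study power series that measure fractional response, with theorems at Misiurewicz–Thurston parameters. Dobbs and Korepanov [8] find the time scale on which statistical stability fails near a Misiurewicz parameter. These works reach much longer times than we do, but they require expansion along the critical orbit. Our bounds need no assumption on that orbit, and they are uniform across bifurcations and periodic windows. To our knowledge, no bound of this kind was available.

The proof builds on several ideas from one-dimensional dynamics. Proposition 2 is a quantitative form of the contraction principle (see [9]). For rational maps, a related estimate with an exponential factor appears in [10]. Subexponential lower bounds on derivatives along the critical orbit of unicritical polynomials without attracting cycles appear in [11]. Lemma 3 adapts an observation of Przytycki [12], and Proposition 3 uses a decomposition into "bad pull-backs" as in [13]. The main new step is Lemma 4.

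*Organization.* Section II contains the definitions. In Section III we bound the effect of perturbations on the law of a trajectory, and in Section IV we deduce the regularity of $J$. Section V treats sharpness. Elementary lemmas are proved in the appendix.

## II. Definitions

The state space is $S=[0,1]$. We write $B(x,s)=\{z\in S:|z-x|\le s\}$, denote Lebesgue measure by $|\cdot|$, and let $\Pi:\mathbb R\to S$ be the nearest-point projection. Intervals are closed. We fix $N\ge1$ and put
$$
\alpha=2^{-N}.
$$

**Definition 1.** For $\Lambda\ge2$, let $\mathcal F(N,\Lambda)$ be the set of $C^1$ maps $f:S\to S$ with
$$
|f'(x)|=u(x)\prod_{l=1}^N|x-c_l|,
$$
where $c_l\in\mathbb C$, $|c_l|\le\Lambda$, $\Lambda^{-1}\le u\le\Lambda$, and $\ln u$ is $\Lambda$-Lipschitz.

The $c_l$ may be complex or repeated, so critical points can merge or disappear within the class.

**Setting 1.** Let $\Theta\subset\mathbb R^d$ be a compact box, and let $f_\theta(x)$ and $r_\theta(x)$ be $C^\infty$ on a neighborhood of $S\times\Theta$. For each $\theta\in\Theta$, suppose that $f_\theta(S)\subset S$ and that $f_\theta'$ has at most $N$ zeros in $S$, counted with multiplicity. Let $L>1$ bound $|f_\theta'|$ on $S\times\Theta$, let $\rho$ be a Lipschitz probability density on $S$, and let $\gamma\in(0,1)$.

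In this setting, all $f_\theta$ belong to one class $\mathcal F(N,\Lambda)$; see Lemma 5 in the appendix.

**Example 1.** The condition on the zeros holds for families of non-constant polynomials of degree at most $N+1$. It holds, for some $N$, for every real-analytic family without constant members.

Through the end of Section III, we fix $f\in\mathcal F(N,\Lambda)$. The letter $C$ denotes positive constants depending only on $N$ and $\Lambda$, and
$$
Q_n=\exp\big(C(n+1)^{4/5}\big).
$$
These constants may change from line to line. We put $K=\Lambda+2N$ and $L_0=\Lambda(1+\Lambda)^N$, so that $|f'|\le L_0$. We also use the 1-Lipschitz function
$$
\Delta(x)=\min\{1,|x-c_1|,\dots,|x-c_N|\}.
$$
For $0<\kappa\le1$, an interval $V$ of positive length is *$\kappa$-tame* if $|V|\le\kappa\Delta(x)/K$ for all $x\in V$.

**Lemma 1.**

(a) *If $\Delta(x)>0$ and $|z-x|\le\Delta(x)/2$, then $\big|\ln|f'(z)/f'(x)|\big|\le K|z-x|/\Delta(x)$. For $x,z$ in a $\kappa$-tame interval $V$, this is at most $\kappa|z-x|/|V|$.*

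(b) *For every interval $W\subset S$ and $x\in W$, we have $|W|\prod_l\max\{|x-c_l|,|W|\}\le C|f(W)|$.*

(c) *For $\kappa,t\in(0,1]$, one can cut $S$ into at most $C\kappa^{-1}\ln(2/t)$ intervals $V$, called cells, such that $|V|\le\kappa\max\{\Delta(x),t\}/K$ for all $x\in V$. Each cell is $\kappa$-tame or shorter than $t$.*

Next, we single out the states from which errors cannot grow much.

**Definition 2.** A point $y\in S$ is *$\varepsilon$-stable* if there are $s_0,s_1,\ldots\in[\varepsilon,1]$ with
$$
s_j\sup_{B(f^j(y),s_j)}|f'|\le s_{j+1}\qquad\text{for all }j\ge0 .
$$
Otherwise it is *$\varepsilon$-unstable*.

Stability passes from $y$ to $f(y)$, and from $\varepsilon$ to any smaller number. For $\varepsilon>1$, every point is $\varepsilon$-unstable.

**Lemma 2.**

(a) *If $y$ is $\varepsilon$-unstable, then all points of $B(y,\varepsilon)$ are $2\varepsilon$-unstable.*

(b) *Let $y$ be $\varepsilon$-stable, and let $z_j\in S$ satisfy $|z_0-y|\le\delta$ and $|z_{j+1}-f(z_j)|\le\delta$. Then $|z_j-f^j(y)|\le(j+1)\delta/\varepsilon$.*

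(c) *Let $(z_j,t_j)\in S\times[\varepsilon,1]$ be a periodic sequence with*
$$
|f(z_j)-z_{j+1}|+t_j\sup_{B(z_j,2t_j)}|f'|\le t_{j+1}.
$$
*Then all points of $B(z_0,t_0)$ are $\varepsilon$-stable.*

**Lemma 3.** *For an integer $M\ge1$, put $b_M=(21L_0)^{-M}$. If $f^k(x)$ is $b_M^2$-unstable, then $\Delta(f^j(x))\le b_M$ holds for at most $N(k/M+1)$ indices $0\le j\le k$.*

## III. Continuity of the law of the trajectory

We first bound how strongly an interval can be contracted near an unstable point. We then bound the total mass that can arrive there, and finally compare perturbed and unperturbed trajectories.

### A. Contraction of intervals

Fix $\kappa\in(0,1]$, and put $M=\lceil1/\kappa\rceil$ and $b=b_M$. Call $x$ *near* if $\Delta(x)\le b$, and *far* otherwise. Define
$$
\eta(x)=\frac{\kappa\max\{\Delta(x),b\}}{6K},\qquad \eta_0=\frac{\kappa b}{6K}\ge e^{-C/\kappa}.
$$
Let $(\omega(x),\Gamma(x))$ be $(3,\,3\Lambda^2 19^N)$ at near points and $(1+\kappa,\,e^{2\kappa})$ at far points. We model the radius of the image of $B(x,s)$ by
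$$
\phi(x,s)=\Gamma(x)\,u(x)\,s\prod_l\max\{|x-c_l|,s/3\}.
$$
For $0<s\le\eta(x)$, this is an upper bound with some room to spare:
$$
\omega(x)\,s\sup_{B(x,2\omega(x)s)}|f'|\le\phi(x,s).\tag{1}
$$
At far points, $\phi(x,s)=e^{2\kappa}s|f'(x)|$ and (1) follows from Lemma 1(a). At near points, it follows from $|x-c_l|+6s\le19\max\{|x-c_l|,s/3\}$.

A *node* is a pair $(x,s)$ with $x\in S$ and $0<s\le\eta(x)$. A *chain* is a finite sequence of nodes with
$$
|f(x_j)-x_{j+1}|+\phi(x_j,s_j)\le s_{j+1}.\tag{2}
$$
By (1), $f$ maps each ball $B(x_j,s_j)$ of a chain into the next one.

A passage over a critical point squares the radius. The next lemma shows that, unless the orbit becomes stable, each critical point can be used in this way only once.

**Lemma 4.** *There is a constant $C$ with the following property. If a chain $(x_j,s_j)_{j=0}^n$ has all radii at least $\varepsilon$ and*
$$
s_n<e^{-C\kappa^{-4}}s_0^{2^N},
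$$
*then $f^n(x_0)$ is $\varepsilon$-stable.*

*Proof.* Call a pair $i<j$ *closing* if
$$
|x_i-x_j|+s_j\le\omega(x_i)s_i .
$$
For such a pair, replace $s_i$ by $\omega(x_i)s_i$ and repeat the nodes $i,\dots,j-1$ periodically. By (1) and (2), Lemma 2(c) applies. Hence all points of $B(x_i,s_i)$ are $\varepsilon$-stable.

We will modify the chain until it has a closing pair. The modifications delete nodes or increase radii, and the first ball always contains the original point $x_0$. Therefore $f^i(x_0)$ lies in the $i$-th ball of the final chain, and a closing pair proves the lemma.

Say that $(x,s)$ *covers* the index $l$ if $|x-c_l|\le s/3$. Since $s\le\eta(x)$, this forces $x$ to be near. Initially all nodes are *active*. As long as there is an active node and no closing pair, perform the first applicable operation below.

1. *Deletion.* Suppose two active nodes $i<j$ cover the same index. Then $|x_i-x_j|\le(s_i+s_j)/3$. If $s_j\le2s_i$, the pair would be closing. Thus $s_j>2s_i$, which gives $|x_i-x_j|+s_i\le s_j$. Delete the nodes $i,\dots,j-1$. Inequality (2) is preserved by the triangle inequality. If the first ball is deleted, the new first ball contains it.

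2. *Freezing.* Suppose an active node has $s_j=\eta(x_j)$. Mark it, and make it and all earlier nodes inactive.

3. *Inflation.* Otherwise, let $\nu_j$ be the number of indices covered by the active node $j$. Put $m_j=1$ at the first active node, and $m_{j+1}=(1+\nu_j)m_j$. As deletion does not apply, $\sum\nu_j\le N$, and so $m_j\le2^N$. Replace each active radius $s_j$ by $s_je^{m_jh}$. Here $h>0$ is the first value at which some active node covers a new index or reaches the radius $\eta(x_j)$. For active $j$, both $\phi(x_j,s_j)$ and $s_{j+1}$ are multiplied by $e^{m_{j+1}h}$. Hence (2) is preserved.

There can be only finitely many deletions, freezings and newly covered indices, so the procedure stops. The last node is never deleted. Thus, if no closing pair is found, the last node is eventually marked. We show that this is impossible.

Apply Lemma 1(c) with the parameters $\kappa^2/12$ and $b$. This gives at most $C\kappa^{-3}$ cells, and two points $x,x'$ of one cell satisfy $|x-x'|\le\kappa\eta(x)/2$. Since $\eta$ is 1-Lipschitz,
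$$
|x-x'|+\eta(x')\le(1+\kappa)\eta(x).
$$
So two marked nodes with centers in one cell form a closing pair. Marked nodes are never changed, and hence there are at most $C\kappa^{-3}$ freezings.

The freezings divide the procedure into phases. Within a phase, the first active radius is multiplied by $e^h$ at each inflation, does not decrease at a deletion, and stays below $1$. If it equals $s$ at the start of the phase, the last radius therefore grows by a factor of at most $s^{-2^N}$ during that phase.

In the first phase, $s=s_0$. In each later phase, (2) at the preceding marked node gives $s\ge\Lambda^{-1}3^{-N}\eta_0^{N+1}\ge e^{-C/\kappa}$. Marking the last node would thus require, in terms of the original radii,
$$
\eta_0\le s_n\,s_0^{-2^N}e^{C\kappa^{-4}}.
$$
This contradicts the hypothesis if the constant there is large enough. ∎

**Proposition 2.** *Let $W\subset S$ be an interval. If $|f^k(W)|\le\varepsilon$ and $f^k(W)$ contains an $\varepsilon$-unstable point, then $|W|\le Q_k\varepsilon^\alpha$.*

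*Proof.* Take $\kappa=(k+1)^{-1/5}$. We may assume $|W|>0$ and $\varepsilon\le\min\{b^2,\eta_0\}$, since otherwise the claim is trivial. Choose $x\in W$ such that $f^k(x)$ is $\varepsilon$-unstable, and put $x_j=f^j(x)$ and $w_j=|f^j(W)|$.

Suppose first that $w_j\le\eta_0$ for all $j\le k$. Parts (a) and (b) of Lemma 1 give
$$
\phi(x_j,w_j)\le R_jw_{j+1},
$$
with $R_j=e^{3\kappa}$ if $x_j$ is far and $R_j=C\ge1$ if it is near. By Lemma 3,
$$
R_0\cdots R_{k-1}\le e^{3\kappa k}C^{N(\kappa k+1)}\le Q_k .
$$
Put $s_j=w_j/(R_j\cdots R_{k-1})$. Since $\phi(x,ts)\le t\phi(x,s)$ for $t\le1$, the nodes $(x_j,s_j)$ form a chain.

End this chain at the first index $n$ with $s_n\le\varepsilon$, and raise that radius to $\varepsilon$. All radii are now at least $\varepsilon$, and $f^n(x)$ is $\varepsilon$-unstable. Lemma 4 therefore gives $s_0^{2^N}\le e^{C\kappa^{-4}}\varepsilon$. As $|W|\le Q_ks_0$, the claim follows.

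If some $w_j$ exceeds $\eta_0$, shrink $W$ continuously toward $x$ until $\max_{j\le k}w_j=\eta_0$. Apply the first case, with the same $\kappa$, to an image attaining this maximum. We obtain $\eta_0\le Q_k\varepsilon^\alpha$. The original interval thus has length at most $1\le\eta_0^{-1}Q_k\varepsilon^\alpha$, and $\eta_0^{-1}$ can be absorbed into $Q_k$. ∎

### B. Concentration of mass

A preimage under $f^k$ can have exponentially many components. Nevertheless, their total length obeys the same bound.

**Proposition 3.** *If $y$ is $\varepsilon$-unstable, then $|f^{-k}(B(y,\varepsilon))|\le Q_k\varepsilon^\alpha$.*

*Proof.* Write $B=B(y,\varepsilon)$. By Lemma 2(a), all points of $B$ and of its preimages are $2\varepsilon$-unstable. By Proposition 2, every component of $f^{-j}(B)$ with $j\le k$ has length at most $w:=Q_k\varepsilon^\alpha$.

Put $\kappa=(k+1)^{-1/5}$, and now let $M=\lceil\kappa^{-2}\rceil$ and $b=b_M$. "Tame" will mean $\kappa$-tame. Choose $\zeta=e^{-CM}$ so small that the bound of Proposition 2, for the scale $3\zeta$ and at most $M$ iterates, is at most $\kappa b/(2K)$. We may assume $w\le\zeta$ and $2\varepsilon\le\min\{\zeta,b^2\}$, since otherwise the claim is trivial.

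*A tree of components.* Let $W$ be a component of $f^{-j}(B)$, and let $\widehat W$ be its closed $\zeta$-neighborhood in $S$. Then $\zeta\le|\widehat W|\le3\zeta$. For $z\in f^{-i}(W)$, let $V_i(z)$ be the component of $f^{-i}(\widehat W)$ containing $z$. Its length is at least $\zeta L_0^{-i}$.

For $1\le i\le k-j$, call a component $W'$ of $f^{-i}(W)$ a *child of $W$ with delay $i$* if, for $z\in W'$,

- $V_i(z)$ is not tame, and
- $V_{i-m}(f^m(z))$ is tame for $0<m<i$.

A child is a component of $f^{-(i+j)}(B)$. This defines a tree with root $B$.

*The number of children.* Apply Lemma 1(c) with $t=\zeta L_0^{-i}$. A non-tame $V_i(z)$ cannot lie in one cell, so it contains a cutting point. Hence there are at most $C\kappa^{-1}(i+M)$ such intervals. If one of them contains a child, then $f^i$ has at most $N+1$ monotone branches on it, so it contains at most $N+1$ children. Thus $W$ has at most $(k+2)^C$ children in total.

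*The depth.* Let $W'\subset V=V_i(z)$ be a child with delay $i\le M$. The interval $f^i(V)$ has length at most $3\zeta$ and meets $W$, whose points are $3\zeta$-unstable. The choice of $\zeta$ gives $|V|\le\kappa b/(2K)$. As $V$ is not tame, it contains a point with $\Delta<b/2$. Hence $\Delta\le b$ on $W'$.

The orbit of a point in any member of the tree passes through all its ancestors. By Lemma 3, a line of descent thus has at most $N(k/M+1)$ delays of size at most $M$. It has at most $k/M$ larger delays. So the depth is at most $C(k+1)^{3/5}$, and the tree has at most $Q_k$ members.

*The mass of one member.* Let $W$ be a member of the tree that is a component of $f^{-j}(B)$. Call $x\in f^{-(k-j)}(W)$ *direct for $W$* if $V_i(f^{k-j-i}(x))$ is tame for all $1\le i\le k-j$. If $x$ is not direct, the least offending $i$ places its orbit in a child of $W$. Hence every point of $f^{-k}(B)$ is direct for some member.

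If $j=k$, the direct points have measure at most $w$. Otherwise, let $x$ be direct and put $V=V_{k-j}(x)$. By Lemma 1(a), $f^{k-j}$ is monotone on $V$, and its derivative varies by a factor of at most $e^{\kappa k}$. The set $V\cap f^{-(k-j)}(W)$ is a single component of $f^{-k}(B)$.

If $V$ contains neither $0$ nor $1$, its endpoints are mapped to endpoints of $\widehat W$, so $V$ is mapped onto $\widehat W$. The component then has length at most $e^{\kappa k}|V|w/\zeta$. At most two intervals $V$ contain $0$ or $1$, and each contributes at most $w$. Distinct intervals $V$ are disjoint, so the direct points have measure at most $3e^{\kappa k}w/\zeta$. Summing over the tree completes the proof. ∎

### C. Perturbed trajectories

**Theorem 1.** *Let $f\in\mathcal F(N,\Lambda)$ satisfy $|f'|\le L$, where $L\ge1$. Let $X_0$ have a density $\rho\le\Lambda$ that is $\Lambda$-Lipschitz on $S$. Define*
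$$
X_{j+1}=\Pi\big(f(X_j)+h_j(X_j)\big),
$$
*where the $h_j$ are deterministic $C^1$ functions with $|h_j|,|h_j'|\le\delta$. If $\Psi:S^{n+1}\to\mathbb R$ is 1-Lipschitz for the maximum norm, then*
$$
\big|\mathbb E\,\Psi(X_0,\dots,X_n)-\mathbb E\,\Psi(X_0,f(X_0),\dots,f^n(X_0))\big|
\le Q_n\min\{\delta^\alpha,\ \delta L^{(1-\alpha)n}\}.
$$

*Proof.* We may assume $n\ge1$, $0\le\Psi\le1$, $L\le L_0$ and $0<\delta\le1/n$. With $\tau=\max\{\delta,L^{-n}\}$, the desired bound is $Q_n\delta\tau^{\alpha-1}$.

Put $g_j=\Pi\circ(f+h_j)$. For $1\le k\le n$, let $\Psi_k(x,y)$ be the value of $\Psi$ on the path
$$
x,\ f(x),\ \dots,\ f^{k-1}(x),\ \Pi y,\ g_k(\Pi y),\ \dots,\ g_{n-1}\circ\dots\circ g_k(\Pi y).
$$
Write $F=f^k$ and $G=f^k+h_{k-1}\circ f^{k-1}$. The difference of the two expectations is the telescoping sum over $k$ of
$$
\int_S\big(\Psi_k(x,G(x))-\Psi_k(x,F(x))\big)\rho(x)\,dx.\tag{3}
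$$
It suffices to bound one such term.

Let $Z$ be the set of endpoints of the cells from Lemma 1(c), for $\kappa=1/n$ and $t=\tau L_0^{-n}$. It has at most $Cn^2$ elements. The finite set $\bigcup_{0\le j<k}f^{-j}(Z)$ cuts $S$ into intervals $P$. For $j<k$, each $f^j(P)$ lies in one cell. Moreover, $F(P)$ meets the set $Z'=\bigcup_{j=1}^kf^j(Z)$, which has at most $Cn^3$ elements.

Let $D_P$ be the absolute value of the integral in (3), taken over $P$. For $\varepsilon\ge\tau$, we claim that
$$
D_P\le Cn|P|\,\delta/\varepsilon\tag{4}
$$
in each of the following three cases.

*Case 1: $\varepsilon=\tau$.* The function $\Psi_k(x,\cdot)$ has Lipschitz constant at most $(L+\delta)^n\le eL^n$. So the difference in (3) is at most $\min\{1,eL^n\delta\}\le e\delta/\tau$.

*Case 2: all points of $F(P)$ are $\varepsilon$-stable.* The two paths agree before time $k$. From then on, both stay within $n\delta/\varepsilon$ of the orbit of $F(x)$, by Lemma 2(b).

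*Case 3: $|F(P)|>\varepsilon$.* For $j<k$ we have $|f^j(P)|>t$, so these intervals are $(1/n)$-tame. By Lemma 1(a), $(f^j)'$ varies on $P$ by a factor of at most $e$ for $j\le k$. Using Lemma 1(a) once more, we obtain for $x,x'\in P$
$$
\frac{|f^j(x)-f^j(x')|}{|f^j(P)|}\le e\frac{|x-x'|}{|P|},\qquad
\Big|\ln\frac{F'(x)}{F'(x')}\Big|\le e\frac{|x-x'|}{|P|}.\tag{5}
$$
Put $\lambda=\delta/|F(P)|$. We may assume $\lambda\le1/10$, since $D_P\le\Lambda|P|$. On $f^{k-1}(P)$ we have $|f'|\ge|F(P)|/e$, and thus $|G'/F'-1|\le e\lambda$ on $P$.

Obtain $P'$ by removing a piece of length $e\lambda|P|$ from each end of $P$. Then $G(P')\subset F(P)$, so we can define $T=(F|_P)^{-1}\circ G$ on $P'$. This map is increasing, and the preceding bounds give
$$
|T(x)-x|\le e\lambda|P|,\qquad|T'(x)-1|\le C\lambda .
$$
Since $G=F\circ T$, it follows from (5) that
$$
|\Psi_k(x,G(x))-\Psi_k(T(x),F(T(x)))|\le e^2\lambda .
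$$
Also $|\rho(x)-\rho(T(x))T'(x)|\le C\lambda$, and both $P\setminus P'$ and $P\setminus T(P')$ have measure at most $C\lambda|P|$. Changing variables by $T$ yields $D_P\le C\lambda|P|$, which proves (4).

Call $P$ *$\varepsilon$-bad* if neither Case 2 nor Case 3 applies. For such $P$, take $z\in Z'\cap F(P)$. Then $F(P)\subset B(z,\varepsilon)$, and $z$ is $2\varepsilon$-unstable by Lemma 2(a). By Proposition 3, the $\varepsilon$-bad intervals have total length at most $Q_n\varepsilon^\alpha$.

Finally, put $\varepsilon_i=2^i\tau$. Assign to each $P$ the least $i\ge1$ for which it is $\varepsilon_i$-bad. This index exists, because every $P$ is bad at scales above $1$. Then (4) holds with $\varepsilon=\varepsilon_{i-1}$, and so
$$
\sum_PD_P\le Q_n\delta\sum_{i\ge1}\varepsilon_i^{\alpha-1}\le Q_n\delta\tau^{\alpha-1}.\qquad∎
$$

**Remark 1.** By Kantorovich–Rubinstein duality, $X_0$ can be coupled with a point $Y_0$ of the same law so that
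$$
\mathbb E\max_{j\le n}|X_j-f^j(Y_0)|\le Q_n\delta^\alpha .
$$
Perturbed trajectories are thus shadowed in mean by correctly distributed true ones, within $\delta^{\alpha-o(1)}$, for $n=o((\ln(1/\delta))^{5/4})$. For $N=1$, this is the square-root distance observed in [14], where much longer times were reached at particular parameters.

## IV. Hölder continuity and differentiability of the return

In this section, $C$ and $Q_n$ may depend on all data of Setting 1 except $\gamma$.

**Theorem 2.** *Suppose Setting 1 holds, and put $\beta=\ln(1/\gamma)/\ln L$.*

(a) *$J$ is $C^s$ on $\Theta$ for every $s<\beta+2^{-N}$.*

(b) *For all $\theta,\theta'\in\Theta$,*
$$
|J(\theta)-J(\theta')|\le\exp\big(C(1-\gamma)^{-4}\big)\,|\theta-\theta'|^{2^{-N}}.
$$

(c) *If $\gamma L^{1-2^{-N}}<1$, the policy gradient exists at every parameter and is given by the uniformly convergent series*
$$
\nabla J(\theta)=\sum_{n=0}^\infty\gamma^n\,\mathbb E\big[\nabla_\theta\big(r_\theta(f_\theta^n(X_0))\big)\big],\qquad X_0\sim\rho .
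$$

*Proof.* Write $J=\sum_n\gamma^nJ_n$, where $J_n(\theta)=\mathbb E\,r_\theta(f_\theta^n(X_0))$ is smooth. For $\alpha\le s\le1$, taking a weighted geometric mean gives
$$
\min\{\delta^\alpha,\delta L^{(1-\alpha)n}\}\le\delta^sL^{(s-\alpha)n}.\tag{6}
$$
Apply Theorem 1 with $f=f_\theta$, with $h_j=f_{\theta'}-f_\theta$, and with $\Psi$ a fixed multiple of $r_\theta(x_n)$. Here $\delta\le C|\theta-\theta'|$, and replacing $r_\theta$ by $r_{\theta'}$ costs at most $C|\theta-\theta'|$. Hence
$$
|J_n(\theta)-J_n(\theta')|\le Q_nL^{(s-\alpha)n}|\theta-\theta'|^s.\tag{7}
$$
Since $\gamma=L^{-\beta}$ and $Q_n$ is subexponential, summing (7) proves (a) for $s\le1$. The choice $s=\alpha$ gives (b), because $\sum_n\gamma^nQ_n\le\exp(C(1-\gamma)^{-4})$. The choice $s=1$ gives $\|J_n\|_{C^1}\le Q_nL^{(1-\alpha)n}$, which proves (c).

Now let $1<s<\alpha+\beta$, and let $m>s$ be an integer. The chain rule and induction give $\|J_n\|_{C^m}\le C_mL^{mn}$. We use the interpolation inequality for Hölder norms on a convex body [15, Appendix A]:
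$$
\|g\|_{C^s}\le C_{s,m}\|g\|_{C^1}^{1-t}\|g\|_{C^m}^t,\qquad t=\frac{s-1}{m-1}.
$$
It yields $\|J_n\|_{C^s}\le C_{s,m}Q_nL^{(s-\alpha+\alpha t)n}$. For large $m$ we have $s-\alpha+\alpha t<\beta$, so the series for $J$ converges in $C^s$. ∎

The same estimate controls the bias caused by smoothing with Gaussian noise.

**Corollary 1.** *Suppose Setting 1 holds. Let $J^\sigma(\theta)$ be the expected return of the system $X_{j+1}=\Pi(f_\theta(X_j)+\sigma\xi_j)$, where the $\xi_j$ are independent standard Gaussians, independent of $X_0$. If $\alpha\le s\le1$ and $s<\alpha+\beta$, then*
$$
\sup_{\theta\in\Theta}|J^\sigma(\theta)-J(\theta)|=O(\sigma^s).
$$

*Proof.* For the $n$-th reward, condition on the noise and apply Theorem 1 and (6) with $\delta=\sigma\max_{j<n}|\xi_j|$. Then use $\mathbb E\,\delta^s\le(n\sigma)^s$ and sum over $n$. ∎

In particular, a parameter that is optimal for the disturbed system is $O(\sigma^s)$-optimal for the deterministic one.

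## V. Sharpness

Constants in this section may depend on the example and on $\gamma$.

### A. The logistic family

*Proof of Proposition 1.* The smoothness claim is Theorem 2 with $N=1$ and $L=4$. For the lower bound, let $\gamma>1/2$, so that $\beta<1/2$. Write $a=1-\delta$ and $f=f_1$.

Let $q$ be the density of $\sum_{n\ge1}\gamma^nf^n_*\mathrm{Leb}$. Subtracting the Bellman equations for $v_a$ and $v_1$ and iterating gives
$$
J(a)-J(1)=\int_0^1\big(v_a(ay)-v_a(y)\big)q(y)\,dy=\int_0^1(v_a(y)-1)\,k_a(y)\,dy.\tag{8}
$$
Here $k_a(y)=a^{-1}q(y/a)\mathbf 1_{y<a}-q(y)$, which has integral zero. We determine the limits of both factors near $y=1$.

*The kernel.* The substitution $y=\sin^2t$ turns $f$ into the tent map on $[0,\pi/2]$, and Lebesgue measure into $\sin(2t)\,dt$. The tent map sends a density $p(t)$ to $\frac12p(t/2)+\frac12p(\pi/2-t/2)$, which does not increase its $C^1$ norm. Hence
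$$
q(y)=\frac{p(t)}{2\sqrt{y(1-y)}}
$$
for some $p\in C^1$ with $p(\pi/2)>0$. In particular, $|q'(y)|\le C(y(1-y))^{-3/2}$, and $q(1-z)\sim q_0z^{-1/2}$ as $z\downarrow0$, with $q_0>0$.

For $y\le1/2$ we get $|k_a(y)|\le C\delta y^{-1/2}$, so this range contributes $O(\delta)$ to (8). For $y=1-\delta z\ge1/2$ and $z\ne0,1$,
$$
\delta^{1/2}k_a(1-\delta z)\to q_0k(z),\qquad k(z)=(z-1)^{-1/2}\mathbf 1_{z>1}-z^{-1/2}.
$$
In absolute value, the left side is at most $C(|z-1|^{-1/2}+z^{-1/2})$ for $z\le2$, and at most $Cz^{-3/2}$ for $z\ge2$.

*The value function.* Since $v_a(1)=1$, we have, uniformly in $a$,
$$
|v_a(1-x)-1|\le\sum_{n\ge0}\gamma^n\min\{1,4^nx\}\le Cx^\beta.\tag{9}
$$
Fix $\lambda\in[1,4]$, and let $\delta=\lambda4^{-m}$ with $m\to\infty$. By induction, $|f_a^j(x)-f^j(x)|\le j\delta4^jx$. Together with $f^j(\sin^2t)=\sin^2(2^jt)$, this shows for each $i\in\mathbb Z$ that
$$
f_a^{m+i}(\delta z)\to\sin^2\big(2^i\sqrt{\lambda z}\big).
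$$
The left side is at most $\min\{1,4^i\lambda z\}$, which is summable against $\gamma^i$. Using $f_a(1-x)=f_a(x)$, we obtain
$$
\delta^{-\beta}\big(v_a(1-\delta z)-1\big)\to\lambda^{-\beta}U(\lambda z),\qquad U(z)=\sum_{i\in\mathbb Z}\gamma^i\sin^2(2^i\sqrt z).
$$

*The limit.* By (9), the kernel bounds and $\beta<1/2$, dominated convergence applies in (8). It gives
$$
\frac{J(1-\delta)-J(1)}{\delta^{\beta+1/2}}\to I(\lambda):=q_0\int_0^\infty\lambda^{-\beta}U(\lambda z)k(z)\,dz .
$$
As $U(4z)=4^\beta U(z)$, there is $\bar U>0$ with $\int_1^4\lambda^{-\beta}U(\lambda z)\,d\lambda/\lambda=\bar Uz^\beta$. Therefore
$$
\int_1^4I(\lambda)\frac{d\lambda}\lambda=q_0\bar U\int_0^\infty\frac{(z+1)^\beta-z^\beta}{\sqrt z}\,dz>0 .
$$
So $I(\lambda)>0$ for some $\lambda$. ∎

### B. The number of critical points

**Proposition 4.** *For every $N\geq1$, there is a smooth map with $N$ non-degenerate critical points for which the bound in Theorem 1 cannot be replaced by $e^{o(n)}\delta^s$ with $s>2^{-N}$.*

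*Proof.* Take $0<p_1<\dots<p_N<1$. List first the points with odd index at least $3$ in increasing order, then those with even index in decreasing order, and finally $p_1$. Let $f$ send each point to the next one in the list, and $p_1$ to $1$. Put $f(0)=0$, and let $f(1)$ be $0$ for odd $N$ and $1$ for even $N$.

From left to right, the prescribed values alternately rise and fall. So we can choose $f$ smooth, with non-degenerate critical points exactly at the $p_i$, and with slope $\pm2$ within some distance $d_0$ of each endpoint. If $p$ is the first point of the list, then $1-f^N(x)\le C|x-p|^{2^N}$.

Let $\rho=1$, let $h_{N-1}=-\delta$, and let all other $h_j$ vanish. For small $\delta$, choose $m$ with $d_0/2<2^m\delta\le d_0$, put $n=N+m$, and define
$$
\Psi(x_0,\dots,x_n)=\Big(\frac{d_0}2-\max_{0\le j\le m}|x_{N+j}-f^j(1)|\Big)_+ .
$$
Every perturbed path has $X_N\le1-\delta$. Distances to the orbit of $1$ double as long as they are below $d_0$, so $\Psi$ vanishes on these paths. An unperturbed path with $1-f^N(X_0)\le\delta/4$ has $\Psi\ge d_0/4$, and this event has probability at least $\delta^\alpha/C$. Since $n=O(\ln(1/\delta))$, the claim follows. ∎

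### C. Two dimensions

For $\theta\in[0,1]$, consider the polynomial maps of $[0,1]^2$ given by
$$
f_\theta(x,y)=\big(x+x^2(1-x),\ \theta+(1-\theta)xy(2-y)\big).
$$
In the norm $\max\{|x|/\varepsilon,|y|\}$, their Lipschitz constant is at most $2+\varepsilon$. For $\gamma>1/2$, comparing single trajectories thus gives every Hölder exponent below $\beta=\ln(1/\gamma)/\ln2$. Averaging does not improve this.

**Proposition 5.** *For this family, let $\gamma>1/2$, $r(x,y)=y$ and $\rho=1$. Then $J$ is not Hölder continuous at $\theta=0$ with any exponent above $\beta$.*

*Proof.* Fix $\varepsilon>0$. For small $\theta$, put $m=\lceil\varepsilon\log_2(1/\theta)\rceil$ and consider initial states with $1/(4m)\le x_0\le1/(2m)$. Each step lowers $1/x_j$ by at most $1$, and by at least $2/5$ while $x_j\le1/2$. Hence $x_j\le1/m$ for $j\le m$, and $x_{10m}\ge1/2$. From then on, $1-x_{j+1}\le\frac34(1-x_j)$.

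For the parameter $0$, it follows that $y_j\le2^jm^{-m}$ for $j\ge m$.

For the parameter $\theta$, we have $y_j\ge\theta$ for $j\ge1$, and $y_{j+1}\ge2y_j\cdot x_j(1-y_j/2)$. From time $10m+6$ on, $x_j\ge0.9$, so $y_j$ grows by a factor of at least $3/2$ until it reaches $1/4$. Over this period, the sums of $y_j$ and of $1-x_j$ are bounded, so the product of the factors $x_j(1-y_j/2)$ is bounded below. Thus $y_n\ge1/4$ for some $n$ with
$$
m\le n\le10m+\log_2(1/\theta)+C .
$$
For small $\theta$, we have $2^nm^{-m}\le1/8$ at this time.

For every initial state and every $j$, the value of $y_j$ under $\theta$ is at least its value under $0$. Therefore
$$
J(\theta)-J(0)\ge\frac{\theta^{(1+10\varepsilon)\beta}}{Cm}.
$$
As $\varepsilon$ was arbitrary, this proves the claim. ∎

## VI. Conclusion

For smooth families of interval maps with at most $N$ critical points, counted with multiplicity, a Lipschitz initial density raises the guaranteed regularity of the return by $2^{-N}$ derivatives. This gain does not vanish for long horizons, and it yields policy gradients at all parameters when $\gamma L^{1-2^{-N}}<1$. In two dimensions there need not be any gain.

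The exponent of Theorem 1 is optimal for every $N$, while we have shown optimality in Theorem 2 only for the logistic family with $\gamma>1/2$. We do not claim that the factor $\exp(Cn^{4/5})$ is optimal, and we do not know whether a polynomial in $n$ would suffice.

## Appendix

*Proof of Lemma 1.* (a) We have $\big|\ln(|z-c_l|/|x-c_l|)\big|\le2|z-x|/\Delta(x)$ for each $l$. Add these bounds and the Lipschitz bound for $\ln u$.

(b) Divide $W$ into $3N+1$ equal parts. Each $\operatorname{Re}c_l$ is at distance less than $|W|/(3N+1)$ from at most three of them. So some part $V$ satisfies $|z-c_l|\ge|V|$ for all $z\in V$ and all $l$. On $V$, the map $f$ is monotone and $\max\{|x-c_l|,|W|\}\le(3N+2)|z-c_l|$. Integrate $|f'|$ over $V$.

(c) Put $D(x)=\max\{\Delta(x),t\}$. Starting at $0$, step from $z$ to $\min\{1,z+\kappa D(z)/(2K)\}$. On each resulting cell, $D(z)/2\le D\le2D(z)$, which gives the length bound. Each cell except the last contributes at least $\kappa/(4K)$ to $\int_Sdx/D(x)\le C\ln(2/t)$, which gives the count. A cell that is not tame contains a point with $\Delta<t$, so it is shorter than $t$. ∎

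*Proof of Lemma 2.* (a) Suppose $y'\in B(y,\varepsilon)$ is $2\varepsilon$-stable with radii $s_j$. By induction, $|f^j(y)-f^j(y')|\le s_j/2$. The radii $s_j/2$ then show that $y$ is $\varepsilon$-stable.

(b) As long as $(j+1)\delta\le\varepsilon$, induction gives $|z_j-f^j(y)|\le(j+1)\delta s_j/\varepsilon$. Afterward, the claimed bound exceeds $1$.

(c) For $y\in B(z_0,t_0)$, induction gives $f^j(y)\in B(z_j,t_j)$. Thus $B(f^j(y),t_j)\subset B(z_j,2t_j)$, and we can take $s_j=t_j$. ∎

*Proof of Lemma 3.* Write $b=b_M$. Suppose that $z=f^j(x)$, with $j\le k$, and $f^p(z)$, with $1\le p\le M$, are both within $b$ of the same $c_l$. On $B(z,6b)$ we have $|f'|\le7L_0b$. Put $z_i=f^i(z)$ for $0\le i<p$, let $t_0=3b$, and let $t_i=21L_0^ib^2$ for $0<i<p$. Since $21L_0^pb^2\le b$ and $|f^p(z)-z|\le2b$, the periodic extension of this sequence satisfies Lemma 2(c).

Hence $z$ is $b^2$-stable, and so is $f^k(x)$, contrary to the assumption. Visits to each $c_l$ are therefore more than $M$ steps apart. ∎

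**Lemma 5.** *In Setting 1, there is $\Lambda$ such that $f_\theta\in\mathcal F(N,\Lambda)$ for all $\theta\in\Theta$.*

*Proof.* Let $z\in S$ be a zero of $f'_{\theta_0}$ of order $m$. The Malgrange preparation theorem [16, Section 7.5] states that, near $(z,\theta_0)$, the function $f_\theta'(x)$ is a smooth non-vanishing function times a monic polynomial in $x$ of degree $m$. The coefficients of this polynomial are smooth in $\theta$, and it equals $(x-z)^m$ at $\theta_0$.

Divide $f_\theta'$ by the product of these polynomials over all zeros $z$. The quotient is smooth and non-vanishing for $x\in S$ and $\theta$ near $\theta_0$. Take the roots of the product as the $c_l$, adding copies of the point $2$ if there are fewer than $N$. This gives a uniform $\Lambda$ near $\theta_0$, and compactness of $\Theta$ completes the proof. ∎
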